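# Exact Dimension Reduction for Bregman-Wasserstein Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when an aggregation function maps every multivariate Bregman-Wasserstein ball onto a univariate one, so that worst-case risks can be computed in one dimension without loss. We answer this for all strictly convex differentiable generators and all measurable aggregation functions. Equality of the largest and smallest means already forces the aggregation function to be continuously differentiable, and forces the domain to split into lines that are straight in both primal and dual coordinates. Three classifications follow. First, if four pairwise non-proportional portfolios in a plane reduce exactly, then their aggregate balls are ordinary Wasserstein balls, and three portfolios do not suffice. Hence only the Mahalanobis divergence reduces exactly for all portfolios. Second, for steep separable generators, the only non-trivial exact reductions pair Tweedie divergences with weighted power means or log-sum-exp. Third, under Stein's loss, the functions that reduce exactly to the Itakura-Saito divergence are precisely the optimal values of minimum-variance problems with convex constraints.

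**Key words:** distributionally robust optimization, Bregman-Wasserstein divergence, dimension reduction, Tweedie divergence, Stein's loss

## 1. Introduction

A decision maker who distrusts the distribution of a vector $\boldsymbol X$ of risk factors often reports the worst-case risk

$$\sup_{\boldsymbol Y\in\mathcal U}\rho\big(g(\boldsymbol Y)\big),\tag{1}$$

where $\mathcal U$ is a set of alternatives to $\boldsymbol X$, $g$ is a scalar aggregation function, and $\rho$ is a law-invariant risk functional. This is the inner problem of distributionally robust optimization (DRO). It becomes a univariate problem as soon as the image $g(\mathcal U)$ has a univariate description.

For Wasserstein balls this reduction is well understood. Linear functions map such balls onto univariate balls (Mao et al. 2022), and Huang et al. (2025) characterize the functions for which the reduction is exact, for several classes of risk functionals. Aolaritei et al. (2022) study how balls with general transport costs propagate through linear and nonlinear maps.

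The Bregman-Wasserstein (BW) divergence (Carlier and Jimenez 2007, Kainth et al. 2025) can penalize upward and downward deviations differently. Worst-case risks over univariate BW balls are known in considerable generality; see Pesenti and Vanduffel (2024) and Liu et al. (2026). To use such results for multivariate risks, Tam and Pesenti (2025) bound (1) by univariate problems. They treat separable, Mahalanobis, and composable generators, the last being those of the form $\phi\circ g$. Their Mahalanobis bounds coincide for linear $g$ and a scalar matrix. For composable generators, they note equality when the Bregman divergence of $g$ vanishes.

We ask for which generators and aggregation functions the image of a BW ball is *exactly* a BW ball. We call such aggregation functions exact. Our answers are as follows.

1. Theorem 1 characterizes exactness, assuming only that $g$ is measurable. The generator must be composable up to a remainder that is affine along a family of lines filling the domain.
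2. If the aggregate ranges over $\mathbb R$, then $g$ must have a linear component. Conversely, every sufficiently regular $g$ with a linear component is exact for some generator (Theorem 2).
3. An asymmetric aggregate divergence cannot occur among four exact linear portfolios in a plane (Theorem 3). Thus the projection property for all portfolios characterizes quadratic generators.
4. For steep separable generators, we list all exact functions (Theorem 4). We do the same for the Kullback-Leibler (KL) divergence on the simplex (Proposition 1).
5. For Stein's loss on covariance matrices, the exact functions form an infinite-dimensional family, described by minimum-variance problems (Theorem 5).

Several ideas behind these results have precedents. Exact functions are Bregman analogues of submetries, the maps that send metric balls onto metric balls. Submetries between Riemannian manifolds are automatically differentiable (Berestovskii and Guijarro 2000), but here we have no triangle inequality and no second derivatives. Partitions that are affine in both coordinate systems of an exponential family are studied by Barndorff-Nielsen and Blæsild (1983, 1993), and linear exact functions are closely related to cuts (Barndorff-Nielsen 1978). That literature assumes a smooth partition, whereas we derive one from an equality of worst-case values. Individual submanifolds that are flat in both coordinate systems are studied by Uohashi and Ohara (2004) for symmetric cones and by Ohara and Ishi (2018) for the simplex. Molnár et al. (2016) classify divergence-preserving bijections of positive definite matrices. To our knowledge, the classifications below are new.

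Section 2 fixes notation and Section 3 proves the structure theorem. Section 4 contains the classifications. Section 5 gives worst-case random vectors for signed Choquet integrals, and Section 6 works out two examples.

## 2. Bregman-Wasserstein Uncertainty and Exact Aggregation

A *generator* is a differentiable, strictly convex function $\Phi$ on a non-empty open convex set $\mathcal X\subseteq\mathbb R^n$. Its Bregman divergence is

$$B_\Phi(y,x):=\Phi(y)-\Phi(x)-\nabla\Phi(x)\cdot(y-x).$$

The generator is *steep* if $\|\nabla\Phi(x)\|\to\infty$ as $x$ approaches any boundary point of $\mathcal X$. Every generator on $\mathbb R^n$ is steep. Throughout, $\phi$ is a generator on an open interval $I$, and $J:=\phi'(I)$, which is also an open interval. Convex conjugates carry a star.

We use the following standard facts; see Rockafellar (1970) for the convex analysis. The map $\nabla\Phi$ is continuous and injective. By invariance of domain, it is a homeomorphism onto an open connected set $\mathcal X^*$. On $\mathcal X^*$, the conjugate $\Phi^*$ is differentiable with $\nabla\Phi^*=(\nabla\Phi)^{-1}$. The sublevel sets of $B_\Phi(\cdot,x)$ are bounded, and $B_\Phi(y_k,x)\to0$ implies $y_k\to x$. Finally, for $w,z,t\in I$,

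$$B_\phi(w,t)=B_\phi(w,z)+B_\phi(z,t)+\big(\phi'(z)-\phi'(t)\big)(w-z).\tag{2}$$

**Definition 1 (BW uncertainty sets).** For an $\mathcal X$-valued random vector $\boldsymbol X$ and $\varepsilon>0$, the set $\mathfrak B_{\Phi,\varepsilon}(\boldsymbol X)$ consists of all $\mathcal X$-valued $\boldsymbol Y$ with

$$\inf\big\{\mathbb E[B_\Phi(\boldsymbol Y',\boldsymbol X')]\ :\ \boldsymbol Y'\overset{d}{=}\boldsymbol Y,\ \boldsymbol X'\overset{d}{=}\boldsymbol X\big\}\le\varepsilon .$$

We identify random vectors that have the same law, so all uncertainty sets are sets of distributions.

**Definition 2 (Exact aggregation).** A Borel function $g:\mathcal X\to I$ is *exact* for $(\Phi,\phi)$ if

$$g\big(\mathfrak B_{\Phi,\varepsilon}(\boldsymbol X)\big)=\mathfrak B_{\phi,\varepsilon}\big(g(\boldsymbol X)\big)\quad\text{for all }\boldsymbol X\text{ and all }\varepsilon>0 .$$

A constant factor between the two radii can be absorbed into $\phi$. For exact $g$, problem (1) over a BW ball equals its univariate counterpart for every law-invariant $\rho$.

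## 3. The Structure of Exact Aggregation Functions

In this section, we characterize exactness for arbitrary generators. We then apply the characterization to composable generators and to aggregation functions with linear components.

### 3.1. General Bregman Generators

Given $g$, we define, for $x\in\mathcal X$ and $\xi=\nabla\Phi(x)$,

$$\Psi(x):=\Phi(x)-\phi(g(x)),\qquad H(\xi):=\phi'(g(x)),\qquad \Psi^\circ(\xi):=\Phi^*(\xi)-\phi^*(H(\xi)).$$

The remainder $\Psi$ measures how far $\Phi$ is from being composable.

**Theorem 1 (Exact aggregation).** *For a Borel function $g:\mathcal X\to I$, the following are equivalent.*

*i) $g$ is exact for $(\Phi,\phi)$.*

*ii) For every constant reference $x\in\mathcal X$ and every $\varepsilon>0$, the means of the integrable members of $g(\mathfrak B_{\Phi,\varepsilon}(x))$ and of $\mathfrak B_{\phi,\varepsilon}(g(x))$ have the same supremum and the same infimum.*

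*iii) For all $x\in\mathcal X$ and $z\in I$, we have $\min\{B_\Phi(y,x):g(y)=z\}=B_\phi(z,g(x))$.*

*iv) The function $\Psi+sg$ is convex for every $s\in J$. Furthermore, for every $x\in\mathcal X$ there is a vector $v(x)$ such that*

$$\sigma_x(z):=x+\big(z-g(x)\big)v(x),\qquad z\in I,$$

*lies in $\mathcal X$, satisfies $g(\sigma_x(z))=z$, and makes $\Psi\circ\sigma_x$ affine.*

*If these conditions hold, then:*

*a) $g$ and $H$ are continuously differentiable, $v(x)=\nabla H(\nabla\Phi(x))$, and $\nabla g\cdot v=1$.*

*b) The sets $L_x:=\sigma_x(I)$ partition $\mathcal X$, each is the full intersection of $\mathcal X$ with a straight line, and*

$$\nabla\Phi(\sigma_x(z))-\nabla\Phi(x)=\big(\phi'(z)-\phi'(g(x))\big)\nabla g(x).\tag{3}$$

*c) For every $z\in I$, the function $\Psi^\circ+zH$ is convex on each ball in $\mathcal X^*$.*

**Proof.** Let $D(y,x):=B_\Phi(y,x)-B_\phi(g(y),g(x))$. With $\xi=\nabla\Phi(x)$, we have $B_\Phi(y,x)=\Phi(y)+\Phi^*(\xi)-y\cdot\xi$, and similarly for $\phi$. Hence

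$$D(y,x)=\Psi(y)+\Psi^\circ(\xi)+g(y)H(\xi)-y\cdot\xi .\tag{4}$$

We use the following weak form of iii):

$$D\ge0,\ \text{ and for all }x\in\mathcal X,\ z\in I\text{ there are }y_k\in\mathcal X\text{ with }g(y_k)\to z,\ D(y_k,x)\to0.\tag{5}$$

Clearly i) implies ii), and iii) implies (5). We show that ii) implies (5), that (5) implies all the assertions, and that iv) implies iii).

*Step 1: ii) implies (5).* Fix $x$ and let $t=g(x)$. By Jensen's inequality, the set of means over $\mathfrak B_{\phi,\varepsilon}(t)$ is $M_\varepsilon=\{z\in I:B_\phi(z,t)\le\varepsilon\}$. This is a relatively closed subinterval of $I$.

For $y\ne x$, take $\varepsilon=B_\Phi(y,x)$. By ii), $g(y)$ lies in $I\cap[\inf M_\varepsilon,\sup M_\varepsilon]=M_\varepsilon$. Thus $D\geq0$.

For $z=t$, take $y_k=x$. For $z\ne t$, take $\varepsilon=B_\phi(z,t)$, so that $z$ is an endpoint of $M_\varepsilon$. By ii), there are $\boldsymbol Y_k$ with $\mathbb E[B_\Phi(\boldsymbol Y_k,x)]\le\varepsilon$ and $\mathbb E[g(\boldsymbol Y_k)]\to z$. By (2),

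$$\mathbb E\big[D(\boldsymbol Y_k,x)+B_\phi(g(\boldsymbol Y_k),z)\big]\le\big(\phi'(z)-\phi'(t)\big)\big(z-\mathbb E[g(\boldsymbol Y_k)]\big)\to0 .$$

Both terms in the expectation are non-negative, so suitable realizations $y_k$ satisfy (5).

In Steps 2 to 5 we assume (5). Note that $D\ge0$ makes $g$ continuous.

*Step 2: the dual convex functions.* Fix $x$ and $z$, and take $y_k$ from (5). Since $B_\Phi(y_k,x)$ is bounded, a subsequence converges to some $y\in\overline{\mathcal X}$. For any $x'$, we have $D(y_k,x')-D(y_k,x)\ge-D(y_k,x)\to0$. With $\xi'=\nabla\Phi(x')$, identity (4) gives in the limit

$$(\Psi^\circ+zH)(\xi')\ge(\Psi^\circ+zH)(\xi)+y\cdot(\xi'-\xi).\tag{6}$$

Thus $\Psi^\circ+zH$ has a subgradient at every point of $\mathcal X^*$, which proves c).

By the Fenchel-Young inequality, $\Psi^\circ+zH\le\Phi^*+\phi(z)$, with equality at $\xi$ when $z=g(x)$. Lemma 1 in the appendix shows that $\Psi^\circ$ and $H$ are continuously differentiable, and that $\nabla\Psi^\circ(\xi)+g(x)\nabla H(\xi)=\nabla\Phi^*(\xi)=x$. Set $v(x):=\nabla H(\xi)$. Then (6) forces

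$$y=\nabla\Psi^\circ(\xi)+z\nabla H(\xi)=\sigma_x(z).$$

*Step 3: the lines.* By Step 2, $\sigma_x(I)\subseteq\overline{\mathcal X}$. Since $I$ is open and $\sigma_x(g(x))=x$ is an interior point, convexity gives $\sigma_x(I)\subseteq\mathcal X$. By continuity, $g(\sigma_x(z))=z$ and $D(\sigma_x(z),x)=0$. This proves iii), and (4) shows that $\Psi\circ\sigma_x$ is affine.

Step 2 applied to constant sequences shows that $D(y,x)=0$ only if $y=\sigma_x(g(y))$. Now let $y\in L_x$. By (4), the function $z\mapsto D(\sigma_x(z),y)$ is affine on $I$. It is non-negative and vanishes at the interior point $g(y)$, so it vanishes identically. Hence $\sigma_y=\sigma_x$, and the sets $L_x$ partition $\mathcal X$.

If $z_0$ is a finite endpoint of $I$, then $\lim_{z\to z_0}\sigma_x(z)\notin\mathcal X$, because $g$ would equal $z_0$ there. Thus $L_x$ cannot be extended within $\mathcal X$.

*Step 4: the primal convex functions.* Fix $y\in\mathcal X$ and $s=\phi'(z)\in J$, and let $x=\sigma_y(z)$. By Step 3, $D(\cdot,x)$ attains its minimum $0$ at $y$. By (4), this says that $\nabla\Phi(x)$ is a subgradient of $\Psi+sg$ at $y$. Hence $\Psi+sg$ is convex, which completes iv).

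Moreover, $\Psi+sg\le\Phi+\phi^*(s)$, with equality wherever $\phi'\circ g=s$. By Lemma 1, $\Psi$ and $g$ are continuously differentiable, and therefore

$$\nabla\Phi(\sigma_y(z))=\nabla\Psi(y)+\phi'(z)\nabla g(y).$$

Subtracting the case $z=g(y)$ gives (3). Differentiating $g(\sigma_y(z))=z$ gives $\nabla g\cdot v=1$. This completes a) and b).

*Step 5: (5) implies i).* Since $D\ge0$, applying $g$ to a coupling does not increase its cost. This gives one inclusion.

Conversely, let $Z\in\mathfrak B_{\phi,\varepsilon}(g(\boldsymbol X))$. By the existence of optimal couplings and the gluing lemma (Villani 2009), we may realize $Z$ jointly with $\boldsymbol X$ so that $\mathbb E[B_\phi(Z,g(\boldsymbol X))]\le\varepsilon$. As $v$ is continuous, $\boldsymbol Y:=\sigma_{\boldsymbol X}(Z)$ is a random vector. It satisfies $g(\boldsymbol Y)=Z$ and $B_\Phi(\boldsymbol Y,\boldsymbol X)=B_\phi(Z,g(\boldsymbol X))$.

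*Step 6: iv) implies iii).* Fix $x$ and let $s=\phi'(g(x))$. The convex function $\Psi+sg$ is touched from above at $x$ by $\Phi+\phi^*(s)$, so it has gradient $\xi=\nabla\Phi(x)$ there. By (4) and $D(x,x)=0$,

$$D(y,x)=(\Psi+sg)(y)-(\Psi+sg)(x)-\xi\cdot(y-x)\ge0 .\tag{7}$$

Equality holds on $L_x$, because $\Psi+sg$ is affine on that line. $\square$

The point $\sigma_x(z)$ is the unique cheapest way of moving the aggregate from $g(x)$ to $z$. These points lie on a straight line, and by (3) so do their images under $\nabla\Phi$. Part a) also shows that a payoff with a kink inside $\mathcal X$, such as a call option, is not exact for any pair of generators.

### 3.2. Composable Generators and Linear Components

We first determine when the bound of Tam and Pesenti (2025, Section 4.4) comes from an equality of sets.

**Corollary 1 (Composable generators).** *Let $g:\mathcal X\to I$ be convex, let $\phi$ be increasing, and suppose that $\Phi=\phi\circ g$ is a generator. Then $g$ is exact if and only if every point of $\mathcal X$ lies on a line segment, possibly unbounded, on which $g$ is affine and takes every value in $I$.*

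**Proof.** Here $\Psi=0$ and $J\subseteq(0,\infty)$, so the other requirements of Theorem 1 iv) hold automatically. $\square$

Thus the Bregman divergence of $g$ need only vanish along one line through each point. Examples are $g(x)=\log\sum_ie^{x_i}$ with $\phi(z)=e^z$, and $g(x)=\|x\|_p$ on $(0,\infty)^n$ with $\phi(z)=z^p$ on $(0,\infty)$, for $p>1$.

The Wasserstein and Mahalanobis lower bounds of Tam and Pesenti (2025) rely on a linear component of $g$. For aggregates that range over $\mathbb R$, exactness requires such a component in suitable linear coordinates.

**Theorem 2 (Linear components).**

*i) If $g$ is exact and $I=\mathbb R$, then $v$ is constant, so $g(x+tv)=g(x)+t$ for all $x$ and $t$.*

*ii) If $g$ is exact and $J$ is unbounded above (resp. below), then $g$ is convex (resp. concave). In particular, $g$ is affine if $J=\mathbb R$.*

*iii) A function $g:\mathbb R^n\to\mathbb R$ is exact for some generators on $\mathbb R^n$ and $\mathbb R$ if and only if it is a difference of two differentiable convex functions and there is a vector $v$ with $g(x+tv)=g(x)+t$ for all $x$ and $t$.*

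**Proof.** For i), divide $\Psi^\circ+zH$ by $|z|$ and let $z\to\pm\infty$. By Theorem 1 c), $H$ is locally both convex and concave. Hence $\nabla H$ is constant on the connected set $\mathcal X^*$. The same limit applied to $\Psi+sg$ proves ii).

Necessity in iii) follows from i) and the identity $(s_2-s_1)g=(\Psi+s_2g)-(\Psi+s_1g)$ for $s_1<s_2$ in $J$.

For sufficiency, choose linear coordinates $x=(x',x_n)$ in which $v=e_n$. Then $g(x)=f_1(x')-f_2(x')+x_n$ with $f_1,f_2$ differentiable and convex. Put

$$\phi(z)=\sqrt{1+z^2},\qquad\Psi(x)=f_1(x')+f_2(x')+\|x'\|_2^2,\qquad\Phi=\phi\circ g+\Psi .$$

Here $J=(-1,1)$, and $\Psi+sg-\|x'\|_2^2$ is convex for every $s\in J$. By the chain rule, the identity in (7) holds, so

$$B_\Phi(y,x)\ge B_\phi(g(y),g(x))+\|y'-x'\|_2^2>0\qquad\text{for }y\neq x.$$

Thus $\Phi$ is a generator, and Theorem 1 iv) holds. $\square$

## 4. Classification of Exact Aggregation Functions

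We now solve equation (3) in three settings: linear portfolios, separable generators, and Stein's loss.

### 4.1. Linear Portfolios

We call a vector $\beta\ne0$ an *exact portfolio* for $\Phi$ if $x\mapsto\beta\cdot x$ is exact for some univariate generator, which may depend on $\beta$. For $\Phi(x)=x^TQx$ on $\mathbb R^n$, every portfolio is exact, with $\phi(z)=z^2/(\beta^TQ^{-1}\beta)$. This is the usual projection property. For $\Phi(x)=x_1\log x_1+x_2\log x_2$, the log-sum inequality shows that $x_1$, $x_2$ and $x_1+x_2$ are exact, each with the asymmetric divergence generated by $z\log z$. The next result shows that no generator has four such portfolios in a plane.

**Theorem 3 (Four portfolios).** *Let $\beta_1,\dots,\beta_4$ be pairwise linearly independent vectors in a two-dimensional subspace $\Pi\subseteq\mathbb R^n$. If $\beta_i\cdot x$ is exact for $(\Phi,\phi_i)$ for $i=1,\dots,4$, then every $\phi_i$ is quadratic.*

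**Proof.** Let $H_i$ and $v_i$ be given by Theorem 1, and let $\psi_i:=(\phi_i')^{-1}$. Then $H_i$ maps $\mathcal X^*$ onto the domain of $\psi_i$, and

$$\beta_i\cdot\nabla\Phi^*=\psi_i\circ H_i,\qquad\beta_i\cdot\nabla H_i=1 .\tag{8}$$

By (3), moving from $x$ in direction $v_i(x)$ changes $\nabla\Phi$ by a non-zero multiple of $\beta_i$. Hence the gradients $\nabla H_i$ are pairwise linearly independent at every point.

*Step 1: each $\psi_i$ is continuously differentiable.* We use a standard regularity argument for functional equations. Write $\beta_3=a\beta_1+b\beta_2$, where $ab\ne0$, and fix $\xi_0\in\mathcal X^*$. The submersion $(H_1,H_2)$ has a $C^1$ right inverse on an open rectangle $R$ around $(H_1(\xi_0),H_2(\xi_0))$. Let $G$ be the composition of $H_3$ with this right inverse. By (8),

$$\psi_3\big(G(h_1,h_2)\big)=a\psi_1(h_1)+b\psi_2(h_2)\quad\text{on }R.\tag{9}$$

Since $\psi_3$ is injective, $H_3=G(H_1,H_2)$ on the preimage of $R$. Pairwise independence of the gradients then shows that $\partial_1G$ and $\partial_2G$ never vanish.

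For fixed $h_1$, the range of $G(h_1,\cdot)$ is a non-degenerate interval. It therefore contains a point at which the monotone function $\psi_3$ is differentiable. By (9), $\psi_1$ is differentiable at $h_1$. As $\xi_0$ and the labelling are arbitrary, every $\psi_i$ is differentiable everywhere. Differentiating (9) gives

$$a\psi_1'(h_1)=b\psi_2'(h_2)\,\partial_1G(h_1,h_2)/\partial_2G(h_1,h_2).$$

Fixing $h_2$ shows that $\psi_1'$ is continuous. The same holds for the other indices.

*Step 2: smoothness along $\Pi$.* Let $k(\theta):=\Phi^*(\xi_0+\theta)$ for $\theta$ in a small open disc around $0$ in $\Pi$. The gradient $\nabla k$ is strictly monotone, hence injective and open. By (8) and Step 1, $k$ is $C^2$ and

$$\nabla^2k(\beta_i,\beta_i)=\nu_i(\beta_i\cdot\nabla k),\qquad\text{where }\nu_i:=\psi_i'\circ\phi_i'\text{ is continuous}.\tag{10}$$

Any three of the tensors $\beta_i\beta_i^T$ form a basis of the symmetric tensors on $\Pi$. Thus $\sum_ic_i\beta_i\beta_i^T=0$ with all $c_i\ne0$. By (10), $\sum_ic_i\nu_i(\beta_i\cdot m)=0$ for all $m$ in the open range of $\nabla k$.

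Differentiate this identity, in the sense of distributions, along the three directions of $\Pi$ that are orthogonal to the $\beta_j$ with $j\ne i$. Only the $i$-th term survives, so $\nu_i'''=0$ on the range of $\beta_i\cdot\nabla k$. By (10), $\nabla^2k$ is a polynomial function of $\nabla k$. Hence $k$ is smooth.

*Step 3: the third derivative vanishes.* Write $Q=\nabla^2k$ and $T=\nabla^3k$. Differentiating (10) gives $T(\beta_i,\beta_i,\cdot)=\nu_i'\,Q(\beta_i,\cdot)$. So at each point, the binary cubic form

$$\beta\mapsto\det\big[T(\beta,\beta,\cdot),\,Q(\beta,\cdot)\big]$$

has four pairwise independent zeros, and therefore vanishes identically.

Where $Q$ is positive definite, this means that $T(\beta,\beta,\beta)$ has zero derivative along the ellipse $Q(\beta,\beta)=1$. It is thus constant on the ellipse. It is also odd, so $T=0$. Such points are dense by Sard's theorem, because $\nabla k$ is open. Hence $k$ is quadratic.

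By (10), $\nu_i$ is constant near $\beta_i\cdot\nabla\Phi^*(\xi_0)$. Since $\xi_0$ is arbitrary, $\psi_i'$ is constant and $\phi_i$ is quadratic. $\square$

**Corollary 2 (Mahalanobis distance).** *Let $n\ge2$. Suppose that all portfolios in some non-empty open set are exact, or that the $n^2$ portfolios $e_i$ and $e_i\pm e_j$, $i<j$, are exact. Then $B_\Phi(y,x)=(y-x)^TQ(y-x)$ for a positive definite matrix $Q$.*

**Proof.** Each of these portfolios belongs to a quadruple as in Theorem 3. By (8), $\Phi^*$ is $C^2$, and $\nabla^2\Phi^*(\beta,\beta)$ is constant for each of them. The tensors $\beta\beta^T$ span the symmetric matrices, so $\nabla^2\Phi^*$ is constant. Thus $\nabla\Phi^*$ and its inverse $\nabla\Phi$ are affine. $\square$

An investor who wants an exact univariate BW formulation for every long-only portfolio must therefore use a symmetric divergence.

### 4.2. Separable Bregman Generators

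Let $\Phi(x)=\sum_i\phi_i(x_i)$ on a product of open intervals $\mathcal X_i$. The following operations preserve separability and exactness:

- invertible affine changes of individual coordinates and of the aggregate;
- adding affine functions to the generators;
- multiplying $\Phi$ and $\phi$ by a common positive constant.

We call two triples $(\Phi,\phi,g)$ *equivalent* if they differ by such operations.

**Table 1.** Exact aggregation functions for steep separable generators. Sums and products run over $i\in S$.

| $I$ | $\phi(z)$ | Divergence | $g(x)$ |
|---|---|---|---|
| $\mathbb R$ | $z^2$ | squared distance | $\sum c_ix_i$ |
| $\mathbb R$ | $e^z$ | exponential | $\log\sum c_ie^{x_i}$ |
| $(0,\infty)$ | $z\log z$ | generalized KL | $\sum c_ix_i$ |
| $(0,\infty)$ | $-\log z$ | Itakura-Saito | $\prod x_i^{c_i}$ |
| $(0,\infty)$ | $z^p/(p(p-1))$, $\ p<1$, $p\ne0$ | power | $(\sum c_ix_i^p)^{1/p}$ |

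Up to scale, the divergences in Table 1 are unit deviances of Tweedie models (Jørgensen 1997).

**Theorem 4 (Separable generators).** *Let $\Phi$ be separable and steep. Then $g$ is exact for $(\Phi,\phi)$ if and only if, up to equivalence, one of the following holds.*

*i) $g(x)=x_i$ and $\phi=\phi_i$ for some $i$.*

*ii) There are a set $S$ of at least two indices and weights $c_i>0$ with $\sum_{i\in S}c_i=1$, such that $\mathcal X_i=I$ and $\phi_i=c_i\phi$ for $i\in S$, and $(I,\phi,g)$ is a row of Table 1.*

*The generators of the remaining coordinates are arbitrary.*

**Proof.** Suppose that $g$ is exact. Let $\tau_{i,x}(z)=x_i+(z-g(x))v_i(x)$ be the $i$-th coordinate of $\sigma_x(z)$. Equation (3) reads

$$\phi_i'(\tau_{i,x}(z))-\phi_i'(x_i)=\big(\phi'(z)-\phi'(g(x))\big)\,\partial_ig(x).\tag{11}$$

Hence $v_i(x)$ and $\partial_ig(x)$ vanish together, and otherwise have the same sign.

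As $z$ approaches a finite endpoint of $I$, the point $\sigma_x(z)$ approaches the boundary of $\mathcal X$. Steepness and (3) then give $|\phi'(z)|\to\infty$. If $v_i(x)\ne0$, then (11) gives $|\phi_i'(\tau_{i,x}(z))|\to\infty$ as well. Consequently, $\tau_{i,x}$ maps $I$ *onto* $\mathcal X_i$ whenever $v_i(x)\ne0$.

We claim that the non-empty set $S:=\{i:v_i(x)\ne0\}$ does not depend on $x$. There are three cases.

- If $I$ is bounded, then the continuous function $v_i$ takes at most three values, so it is constant. For $i\in S$, the affine bijection $\tau_{i,x}=\tau_i$ does not depend on $x$, and $x_i=\tau_i(g(x))$ on all of $\mathcal X$. This can hold for only one index.
- If $I=\mathbb R$, then $v$ is constant by Theorem 2.
- If $I$ is a half-line, then so is $\mathcal X_i$ whenever $v_i\not\equiv0$. Normalize both to $(0,\infty)$. The continuous function $v_i(x)g(x)/x_i$ then takes values in $\{0,1\}$, so it equals $1$ everywhere.

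Thus $g$ depends only on the coordinates in $S$. Normalize these coordinates so that one chosen line satisfies $\tau_{i,x}(z)=z$ for all $i\in S$. By (11), $\phi_i=c_i\phi$ up to an affine function, where $c_i>0$ is the value of $\partial_ig$ on that line. Since $\nabla g\cdot v=1$, the weights sum to one. If $|S|=1$, we obtain i).

Let $|S|\ge2$. If $I=\mathbb R$, then $\tau_{i,x}(z)=z+x_i-g(x)$, and we set

$$f(u):=\phi'(u),\qquad a_i(x):=x_i-g(x).$$

If $I=(0,\infty)$, then $\tau_{i,x}(z)=zx_i/g(x)$, and we set

$$f(u):=\phi'(e^u),\qquad a_i(x):=\log\big(x_i/g(x)\big).$$

In both cases $f$ is continuous and strictly increasing on $\mathbb R$. The numbers $a$ for which $f(\cdot+a)$ is an affine function of $f$ form an additive group. By (11), this group contains $a_i(x)-a_j(x)$ for all $x$ and all $i,j\in S$. It is therefore $\mathbb R$.

After normalizing $f(0)=0$, we obtain

$$f(u+a)=f(a)+w(a)f(u),\qquad u,a\in\mathbb R .$$

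This is the classical equation for homogeneous means (Hardy et al. 1952). The function $w$ is positive and continuous, and $w(a+a')=w(a)w(a')$. Thus $w(a)=e^{\kappa a}$ for some $\kappa$. If $\kappa=0$, then $f$ is linear. Otherwise, exchanging $u$ and $a$ shows that $f$ is a multiple of $e^{\kappa u}-1$. In both cases (11) gives

$$\partial_ig(x)=c_i\,e^{\kappa a_i(x)}.$$

If $I=\mathbb R$, we may rescale so that $\kappa\in\{0,1\}$, and we have $e^{\kappa g}\partial_ig=c_ie^{\kappa x_i}$. If $I=(0,\infty)$, put $p=\kappa+1$. Then $\phi''$ is proportional to $z^{p-2}$, steepness of $\phi$ forces $p\le1$, and $g^{p-1}\partial_ig=c_ix_i^{p-1}$. Integrating these equations, with the constant fixed by the chosen line, yields Table 1.

Conversely, case i) satisfies Theorem 1 iii). In case ii) we verify Theorem 1 iv). Let $L_x$ be obtained by translating the coordinates in $S$ jointly if $I=\mathbb R$, and by scaling them jointly if $I=(0,\infty)$. Then $g$ maps $L_x$ affinely onto $I$. Write $\Psi=\Psi_S+\sum_{i\notin S}\phi_i(x_i)$. The sum is convex and constant on $L_x$.

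In rows 1 and 3, $g$ is linear, and $\Psi_S$ equals $\sum c_i(x_i-g)^2$ and $\sum c_ix_i\log(x_i/g)$, respectively. Both functions are convex, and affine on $L_x$.

In the other rows $\Psi_S=0$. In row 2, $g$ is convex and $J=(0,\infty)$. In rows 4 and 5, $g$ is concave and $J=(-\infty,0)$. Thus $\Psi+sg$ is convex for all $s\in J$. $\square$

Steepness cannot be dropped, as the norms after Corollary 1 show. Theorem 4 also shows that a linear portfolio of several assets is exact only in the quadratic and KL cases. Under any other steep separable generator, no choice of univariate generator describes its image for all references and radii.

The simplex is not a product of intervals, so it needs a separate argument.

**Proposition 1 (KL divergence on the simplex).** *Let $\Phi(x)=\sum_{i=0}^nx_i\log x_i$ on the open probability simplex, viewed as an open subset of its affine hull. Then $g$ is exact for some $\phi$ if and only if it is a non-constant affine function of $\sum_{i\in S}x_i$, for a non-empty proper subset $S$ of $\{0,\dots,n\}$.*

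**Proof.** Let $g$ be exact, and put $\mu_i=v_i(x)/x_i$ and $t=z-g(x)$. Pairing (3) with $e_i-e_j$ shows that the functions

$$\log\frac{1+t\mu_i}{1+t\mu_j}=(\mu_i-\mu_j)\Big(t-\frac{\mu_i+\mu_j}{2}t^2\Big)+O(t^3)$$

are all multiples of one function of $t$. Hence $\mu_i+\mu_j$ is the same for all pairs with $\mu_i\ne\mu_j$, so the $\mu_i$ take at most two values. Since $v\ne0$ and $\sum_iv_i=0$, one value is positive and the other negative.

No $v_i$ ever vanishes, so $S=\{i:v_i(x)>0\}$ is constant by continuity. By (3), the derivative of $g$ along $e_i-e_j$ is zero if $i$ and $j$ are both in $S$ or both outside $S$. Thus $g$ is a function of $\sum_{i\in S}x_i$. Both quantities are affine and non-constant on each $L_x$, so this function is locally affine, and hence affine.

Conversely, the chain rule for relative entropy gives Theorem 1 iii) for $g=\sum_{i\in S}x_i$ and $\phi(z)=z\log z+(1-z)\log(1-z)$. $\square$

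### 4.3. Stein's Loss

Let the risk factor be a covariance matrix, as in a stochastic volatility model. Thus $\mathcal X$ is the cone of positive definite $d\times d$ matrices with the trace inner product. The generator $\Phi(\Sigma)=-\log\det\Sigma$ gives Stein's loss

$$B_\Phi(\Gamma,\Sigma)=\sum_{j=1}^d\ell\big(\lambda_j(\Sigma^{-1}\Gamma)\big),\qquad\ell(\lambda):=\lambda-1-\log\lambda,$$

where the $\lambda_j$ are eigenvalues.

For a $d\times r$ matrix $W$, let $[W]\in\bigwedge^r\mathbb R^d$ be the exterior product of its columns. Elements of this form are called *decomposable*. Each $\Sigma\in\mathcal X$ defines an inner product on $\bigwedge^r\mathbb R^d$ by

$$\langle[W],[W']\rangle_\Sigma=\det(W^T\Sigma W').$$

For $r=1$, the squared norm $\|w\|_\Sigma^2=w^T\Sigma w$ is the variance of the portfolio $w$.

**Theorem 5 (Stein's loss).** *A function $g$ is exact for $(-\log\det,\phi)$ if and only if the following holds, up to an affine change of the aggregate and an affine term in $\phi$. We have $I=(0,\infty)$ and $\phi(z)=-r\log z$ for some $r\in\{1,\dots,d\}$, and*

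$$g(\Sigma)^r=\min_{\omega\in\mathcal W}\|\omega\|_\Sigma^2,\tag{12}$$

*where $\mathcal W\subset\bigwedge^r\mathbb R^d$ is a non-empty closed convex set, $0\notin\mathcal W$, and the minimizer is decomposable for every $\Sigma$.*

*In particular, $g$ is exact for $(-\log\det,-\log)$ if and only if*

$$g(\Sigma)=\min_{w\in\mathcal W}w^T\Sigma w\tag{13}$$

*for a non-empty closed convex set $\mathcal W\subset\mathbb R^d$ with $0\notin\mathcal W$.*

**Proof.** Suppose first that $g$ is exact.

*Step 1: the lines.* Let $M=\Sigma^{-1/2}v(\Sigma)\Sigma^{-1/2}$ and $t=z-g(\Sigma)$. Since $\nabla\Phi(\Sigma)=-\Sigma^{-1}$, equation (3) becomes

$$\mathrm{Id}-(\mathrm{Id}+tM)^{-1}=\big(\phi'(z)-\phi'(g(\Sigma))\big)\,\Sigma^{1/2}\nabla g(\Sigma)\Sigma^{1/2}.\tag{14}$$

The functions $t\mu/(1+t\mu)$, for eigenvalues $\mu$ of $M$, are therefore multiples of one function. So the non-zero eigenvalues coincide, and $M=\mu P$ for an orthogonal projection $P$ of rank $r\ge1$.

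By Theorem 1 b), $I=\{z:1+\mu(z-g(\Sigma))>0\}$, which is a half-line. Normalize it to $(0,\infty)$. Then $\mu=1/g(\Sigma)$ for every $\Sigma$, and

$$\sigma_\Sigma(z)=\Sigma^{1/2}\Big(\mathrm{Id}-P+\frac z{g(\Sigma)}P\Big)\Sigma^{1/2}.$$

Along this line, $\Phi$ equals $-r\log z$ plus a constant, and $\Psi$ is affine. Hence $\phi=-r\log$ up to an affine term, and $r$ does not depend on $\Sigma$.

Put $f:=r\log g$. By (14), $\nabla f(\Sigma)=\Sigma^{-1/2}P\Sigma^{-1/2}$. Since $\operatorname{tr}(\Sigma\nabla f(\Sigma))=r$, the function $g$ is positively homogeneous of degree one. Since $0\preceq\nabla f(\Sigma)\preceq\Sigma^{-1}$, both $f$ and $\log\det-f$ are non-decreasing in the positive semidefinite order.

*Step 2: a global upper bound.* Let $\Gamma,\Lambda\in\mathcal X$. Diagonalize them simultaneously by a congruence, and let $N$ correspond to the entrywise maximum of the two diagonals. Then $N\succeq\Gamma$ and $N\succeq\Lambda$. The two monotonicity properties give

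$$f(\Gamma)\le f(N)\le f(\Lambda)+\log\frac{\det N}{\det\Lambda}=f(\Lambda)+\sum_j\log_+\lambda_j(\Lambda^{-1}\Gamma).\tag{15}$$

Write $P=EE^T$ with $E^TE=\mathrm{Id}_r$, and put $W_\Sigma:=g(\Sigma)^{1/2}\Sigma^{-1/2}E$. As in the construction of a Busemann function, we send $\Lambda$ to infinity. Take $\Lambda=u\,\sigma_\Sigma(g(\Sigma)/u)$ and let $u\to\infty$. By homogeneity $f(\Lambda)=f(\Sigma)$, and $\Lambda^{-1}\to W_\Sigma W_\Sigma^T/g(\Sigma)$. Hence (15) gives

$$f(\Gamma)\le f(\Sigma)+\sum_{j=1}^r\log_+\lambda_j\big(W_\Sigma^T\Gamma W_\Sigma/g(\Sigma)\big).$$

Apply this to $c\Gamma$, with $c$ so large that all $r$ eigenvalues exceed one, and cancel $r\log c$. We obtain

$$g(\Gamma)^r\le\det(W_\Sigma^T\Gamma W_\Sigma)\quad\text{for all }\Gamma,\Sigma\in\mathcal X,\tag{16}$$

with equality when $\Gamma=\Sigma$.

*Step 3: the convex set.* The element $\omega_\Sigma:=[W_\Sigma]$ is determined up to sign, and the pair $\pm\omega_\Sigma$ depends continuously on $\Sigma$. As $\mathcal X$ is simply connected, we can choose the sign continuously.

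By Step 1, $v(\Gamma)=UU^T$ with $U=\Gamma W_\Gamma/g(\Gamma)$. Apply (16) at $\sigma_\Gamma(z)=\Gamma+(z-g(\Gamma))UU^T$, divide by $z^r$, and let $z\to\infty$. This gives $\det(U^TW_\Sigma)^2\ge1$. Now

$$\det(U^TW_\Sigma)=\frac{\langle\omega_\Gamma,\omega_\Sigma\rangle_\Gamma}{\|\omega_\Gamma\|_\Gamma^2}$$

is continuous on the connected set $\mathcal X\times\mathcal X$ and equals $1$ on the diagonal. It is therefore at least $1$ everywhere.

Let $\mathcal W$ be the closed convex hull of all the $\omega_\Sigma$. We have shown that $\langle\omega_\Gamma,\omega-\omega_\Gamma\rangle_\Gamma\ge0$ for all $\omega\in\mathcal W$. Thus $\omega_\Gamma$ is the minimizer of $\|\cdot\|_\Gamma^2$ over $\mathcal W$, and the minimum is $g(\Gamma)^r>0$. This proves (12).

*Step 4: sufficiency.* Let $g$ be given by (12). We verify Theorem 1 iii).

By simultaneous diagonalization, every ratio $\|\omega\|_\Gamma^2/\|\omega\|_\Sigma^2$ lies between the smallest and the largest product of $r$ eigenvalues of $\Sigma^{-1}\Gamma$. Hence $\log(g(\Gamma)/g(\Sigma))$ lies between two averages of $r$ of the numbers $\log\lambda_j(\Sigma^{-1}\Gamma)$. Since $u\mapsto\ell(e^u)$ is convex and non-negative,

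$$B_\phi(g(\Gamma),g(\Sigma))=r\,\ell\big(g(\Gamma)/g(\Sigma)\big)\le B_\Phi(\Gamma,\Sigma).$$

It remains to attain equality at each level $z>0$. Write the minimizer at $\Sigma$ as $\omega=[W]$. After multiplying $W$ on the right by a matrix of determinant one, we have $W^T\Sigma W=g(\Sigma)\mathrm{Id}_r$. Put

$$\Gamma:=\Sigma+\frac{z-g(\Sigma)}{g(\Sigma)^2}\,\Sigma WW^T\Sigma .\tag{17}$$

The matrix $\Sigma^{-1}\Gamma$ has $r$ eigenvalues equal to $z/g(\Sigma)$, and the others equal $1$. So $\Gamma\in\mathcal X$ and $B_\Phi(\Gamma,\Sigma)=B_\phi(z,g(\Sigma))$.

Moreover, $\Gamma W=(z/g(\Sigma))\Sigma W$, so $\langle\omega,\cdot\rangle_\Gamma=(z/g(\Sigma))^r\langle\omega,\cdot\rangle_\Sigma$. The first-order optimality condition for $\omega$ therefore persists at $\Gamma$. By convexity of $\mathcal W$, $\omega$ remains the minimizer, and $g(\Gamma)=z$. $\square$

Decomposability is automatic for $r\in\{1,d-1,d\}$. For other $r$ it is a restriction on $\mathcal W$, which we do not describe further. Formula (13) covers a budget constraint combined with any closed convex constraints, such as short-sale bans, position limits and return targets.

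## 5. Explicit Worst Cases for Signed Choquet Integrals

For exact $g$, every solution of the univariate problem lifts to the multivariate problem through $\sigma$. We record this for signed Choquet integrals $\rho_\gamma(Z)=\int_0^1\gamma(u)F_Z^{-1}(u)\,du$ with non-decreasing weight $\gamma$. The univariate formula below is due to Pesenti and Vanduffel (2024) and Tam and Pesenti (2025); see Liu et al. (2026) for general distortions.

**Proposition 2 (Worst-case random vector).** *Let $g$ be exact, let $F$ be the distribution function of $g(\boldsymbol X)$, and let $U$ be uniform on $(0,1)$ with $g(\boldsymbol X)=F^{-1}(U)$. Suppose that for some $\theta>0$, the function*

$$q(u):=(\phi')^{-1}\big(\phi'(F^{-1}(u))+\theta\gamma(u)\big)$$

*is well defined, $\gamma q$ is integrable, and $\int_0^1B_\phi(q,F^{-1})\,du=\varepsilon$. Then*

$$\max_{\boldsymbol Y\in\mathfrak B_{\Phi,\varepsilon}(\boldsymbol X)}\rho_\gamma\big(g(\boldsymbol Y)\big)=\int_0^1\gamma(u)q(u)\,du,$$

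*and the maximum is attained at $\boldsymbol Y^*=\boldsymbol X+\big(q(U)-g(\boldsymbol X)\big)v(\boldsymbol X)$.*

**Proof.** By Theorem 1, $\boldsymbol Y^*$ is feasible and $g(\boldsymbol Y^*)=q(U)$. As $q$ is non-decreasing, $\boldsymbol Y^*$ attains the stated value.

Let $\boldsymbol Y$ be feasible, and let $G^{-1}$ be the quantile function of $g(\boldsymbol Y)$. The comonotonic coupling is optimal for univariate BW divergences (Pesenti and Vanduffel 2024), so $\int_0^1B_\phi(G^{-1},F^{-1})\,du\le\varepsilon$. By (2),

$$\theta\gamma\,(G^{-1}-q)\le B_\phi(G^{-1},F^{-1})-B_\phi(q,F^{-1}).$$

The integral of the right-hand side is at most zero. $\square$

## 6. Numerical Examples

We illustrate Proposition 2 with the Expected Shortfall $\mathrm{ES}_\alpha$, whose weight is $\gamma(u)=\mathbf 1_{u>\alpha}/(1-\alpha)$. Numerical values refer to $\alpha=0.95$ and $\varepsilon=0.05$.

First, consider positive integrable losses with $\Phi(x)=\sum_ix_i\log x_i$ and $g(x)=\sum_ix_i$. With $\phi(z)=z\log z$, this triple is equivalent to row 3 of Table 1. Let $m=\mathrm{ES}_\alpha(\sum_iX_i)$. For any dependence structure of $\boldsymbol X$, the worst-case ES is $\kappa m$, where $\kappa>1$ solves

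$$\kappa\log\kappa-\kappa+1=\frac{\varepsilon}{(1-\alpha)m}.$$

The worst case multiplies all losses by $\kappa$ on the event $\{U>\alpha\}$. For $500$ comonotonic losses, each with ES equal to $1$, the exact value is $532.0$. The coordinatewise upper bound of Tam and Pesenti (2025, Section 4.2) is $500e\approx1359.1$.

Second, let $g$ be the constrained minimum variance (13) under Stein's loss, with a constant reference covariance matrix $\Sigma$. The worst-case ES is $\kappa g(\Sigma)$, where $\kappa>1$ solves

$$\kappa-1-\log\kappa=\frac{\varepsilon}{1-\alpha}.$$

Here $\kappa\approx3.146$, whatever the number of assets and the constraint set. Let $w$ be the optimal portfolio at $\Sigma$. By (17), the worst case adds the rank-one matrix $(\kappa-1)\Sigma ww^T\Sigma/g(\Sigma)$ to $\Sigma$ with probability $1-\alpha$. The portfolio $w$ remains optimal after this perturbation.

## 7. Conclusion

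We characterize the aggregation functions that map multivariate BW balls onto univariate BW balls. Exact reduction for all linear portfolios forces a quadratic generator. Asymmetric divergences do reduce exactly when they are matched to the aggregation function: Tweedie divergences to their associated means, the KL divergence on the simplex to probabilities of events, and Stein's loss to minimum-variance problems.

Our results concern strictly convex generators and equality for all references. We do not treat the weaker requirements of equality for a single reference, or for monotone risk functionals only.

## Appendix. Differentiability in a Family of Convex Functions

**Lemma 1.** *Let $O\subseteq\mathbb R^n$ be open, let $T$ be an open interval, and let $f_0,f_1:O\to\mathbb R$. Suppose that $f_0+tf_1$ is convex on each ball in $O$ for every $t\in T$. Suppose also that for every $u\in O$ there are $t\in T$ and a differentiable function $F\ge f_0+tf_1$ with equality at $u$. Then $f_0$ and $f_1$ are continuously differentiable, and $\nabla f_0(u)+t\nabla f_1(u)=\nabla F(u)$ for all such $u,t,F$.*

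**Proof.** Work on a ball around $u$. Every subgradient of $f_0+tf_1$ at $u$ defines an affine minorant of $F$ that touches $F$ at $u$. It therefore equals $\nabla F(u)$.

Choose $\delta>0$ with $t\pm\delta\in T$, and let $f_\pm=f_0+(t\pm\delta)f_1$. Then

$$\tfrac12\partial f_+(u)+\tfrac12\partial f_-(u)\subseteq\partial(f_0+tf_1)(u)=\{\nabla F(u)\}.$$

Both subdifferentials on the left are non-empty, so both are singletons. Hence $f_\pm$ are differentiable at $u$, and so are their linear combinations $f_0$ and $f_1$.

Since $u$ is arbitrary, every member of the family is a differentiable, locally convex function, and is thus continuously differentiable. The same follows for $f_0$ and $f_1$. $\square$
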